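# A SHORT PROOF OF FINITE TERMINATION FOR THE GRIGORIADIS–RITTER DECOMPOSITION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given that the decomposition method of Grigoriadis and Ritter solves a block structured concave program, with linear constraints and a bounded feasible set, in finitely many cycles. The proof rests on one inequality between consecutive iterates and uses no duality, differentiability or constraint qualification. The anti-cycling device left open in the original proof is made explicit: among alternate optima of a reduced problem, the one of least norm is taken. An example shows that some such device is necessary, even under the original hypotheses. The exchange rules are unchanged, and the original bounding constraint is used whenever a reduced problem fails to attain its maximum.

## §1. Introduction

Many large programs consist of nearly independent blocks, linked by a few constraints and a few variables. Dantzig and Wolfe [4] treat linking constraints, Benders [1] treats linking variables, and Rosen [11] uses the block equations to eliminate variables. Grigoriadis and Ritter [8] extend the elimination approach to both kinds of linking and to a concave objective.

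Their main result, Theorem 2 of [8], states that the method reaches an optimal solution, if there is one, in finitely many cycles, provided that the dual program satisfies a constraint qualification. The proof attaches a dual point to each iterate, shows that the dual values do not increase, and returns to the primal problem by a converse duality theorem. For runs of equal values it assumes that cycling is prevented by a suitable device.

The simplest earlier argument known to us is Geoffrion's proof for relaxation methods [6, 7]; see also Lasdon [9, Chapter 5]. One shows that deleting slack constraints preserves an optimum, so that the optimal values do not increase. One then counts the strict decreases and, separately, bounds the runs of equal values. For the last step, deletions are suspended during such a run. In the present method this means suspending the exchanges that keep the reduced problem small.

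A second approach is to make the optimum unique. Lexicographic rules go back to Dantzig, Orden and Wolfe [3]. They are used to place convex programs among the LP-type problems of Matoušek, Sharir and Welzl [10]; see Eppstein [5]. Bürger, Notarstefano and Allgöwer [2] combine the least-norm optimum with the deletion of inactive constraints. They treat linear objectives, by way of an exact quadratic perturbation.

We borrow these tie-breaking rules, the relaxation viewpoint, and the familiar device of a short step along a segment. The contribution is their arrangement. The step is taken from one iterate toward the next, and the objective and the tie-breaker are treated as a single concave vector function. One inequality then gives strict progress in every cycle. No deletion lemma, intermediate program, perturbation lemma or separate treatment of equal values is needed, and no exchange is suspended.

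The problem is stated in section 2 and the algorithm in section 3. Section 4 gives a tie-breaking rule suited to linear objectives. Section 5 contains the proof and the example, and section 6 comments on computation.

## §2. The Non-Linear Problem

Write $z=(y,x_1,\dots,x_k)\in\mathbb R^n$. Problem P is:

Maximize

$$F(z) \tag{2.1}$$

subject to

$$\sum_{j=1}^k A_jx_j+D_0y=b_0, \tag{2.2}$$

$$B_jx_j+D_jy=b_j\qquad (j=1,\dots,k), \tag{2.3}$$

$$z\ge 0. \tag{2.4}$$

Let $L$ be the solution set of (2.2)–(2.3), and let $R=\{z\in L: z\ge0\}$. We keep the following assumptions of [8]: the function $F:\mathbb R^n\to\mathbb R$ is concave (hence continuous), $R$ is bounded, and each $B_j$ has full row rank.

## §3. The Algorithm

Choose a non-singular square submatrix $B_{j1}$ of full order in each $B_j$. Split $B_j=(B_{j1},B_{j2})$ and $x_j=(x_{j1},x_{j2})$ accordingly. Then (2.3) reads

$$x_{j1}=B_{j1}^{-1}(b_j-B_{j2}x_{j2}-D_jy). \tag{3.1}$$

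Call the components of the $x_{j1}$ *eliminated* and all other variables *retained*. An *exchange* swaps an eliminated and a retained component of the same $x_j$. It is allowed when the new $B_{j1}$ is non-singular.

The reduced problem M is obtained by substituting (3.1) into (2.1)–(2.2). It imposes the sign restrictions of all retained variables. It also imposes those of some eliminated variables, initially none, as *additional constraints*. Let $I_t\subseteq\{1,\dots,n\}$ index all sign restrictions imposed in cycle $t$. In the original variables, M is the problem of maximizing $F$ over

$$R_t=\{z\in L:\ z_i\ge0\ \text{ for } i\in I_t\}\supseteq R. \tag{3.2}$$

Cycle $t$ has three steps.

A) Solve M. If it is infeasible, stop. Otherwise let $z^t$ be an optimal solution, and stop if $z^t\ge0$.

B) Examine each additional constraint $z_i\ge0$. If $z^t_i>0$, delete it. If $z_i^t=0$, exchange $z_i$ with a retained variable that is positive at $z^t$, so that the constraint becomes an ordinary sign restriction. If no such exchange is allowed, keep the constraint.

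C) In one or more of the blocks having a negative variable at $z^t$, exchange such a variable with a retained variable that is positive at $z^t$. If the block allows no such exchange, impose the sign restriction of one of its negative variables as an additional constraint.

Steps B and C release only variables that are positive at $z^t$, and step C restricts one that is negative. Thus, when cycle $t$ is not the last:

**(a)** if $i\in I_t$ and $z_i^t=0$, then $i\in I_{t+1}$;

**(b)** $z^t_i<0$ for some $i\in I_{t+1}$.

Nothing else about steps B and C will be used. Two points in step A remain to be specified.

*Existence of an optimum.* We use the bounding constraint of [8, §6, Remark 2]. Fix $T$ with $\sum_i z_i\le T$ on $R$, and let $N$ index the retained variables. If M is feasible but has no optimal solution, add

$$\sum_{i\in N}z_i\le T \tag{3.3}$$

permanently to the constraints defining $L$, and solve M again. This removes no point of $R$. By (3.1) it makes the feasible set of M compact, now and whenever the same $N$ returns. Each $N$ therefore contributes at most one such constraint, and $L$ changes only finitely often.

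*Choice of an optimum.* The optimal solutions of M form a closed convex set, so exactly one of them has least Euclidean norm. The *least-norm rule* takes this point as $z^t$. Equivalently, $z^t$ is the only maximizer on $R_t$ of

$$\Psi(z)=\bigl(F(z),\,-\|z\|^2\bigr) \tag{3.4}$$

in the lexicographic order, where $u\succ v$ means that the first non-zero component of $u-v$ is positive. This order is preserved by adding a vector and by multiplying by a positive number, and $u\ge v$ componentwise implies $u\succeq v$.

When M has a unique optimum, as it does for strictly concave $F$, the rule imposes nothing.

## §4. The Linear Case

For linear $F$ one may prefer to stay within linear programming. The *lexicographic rule* takes as $z^t$ the maximizer on $R_t$ of

$$\Psi(z)=\bigl(F(z),z_1,\dots,z_n\bigr), \tag{4.1}$$

adding (3.3) whenever M is feasible and no maximizer exists. On a non-empty compact set a maximizer exists, by successive maximization of the components. It is unique because $\Psi$ is injective.

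Under either rule, the components of $\Psi$ are concave and $z^t$ is the only maximizer of $\Psi$ on $R_t$.

## §5. Verification of the Algorithm

We first record the stopping criterion.

**Theorem 1.** *If $R_t$ is empty, P is infeasible. Otherwise $z^t$ is optimal for P if and only if $z^t\ge0$.*

*Proof:* By (3.2), $R\subseteq R_t$. So a maximizer of $F$ on $R_t$ solves P exactly when it lies in $R$. ∎

**Theorem 2.** *Under the assumptions of section 2, let the algorithm of section 3 be run with the least-norm rule or the lexicographic rule. For every initial partition and every choice of exchanges, it stops after finitely many cycles. If P has an optimal solution, the last iterate is one.*

*Proof:* Suppose that the run is infinite, and consider only the cycles after the last change of $L$. For $0<\varepsilon<1$ put

$$p=(1-\varepsilon)z^t+\varepsilon z^{t+1}\in L .$$

For each $i\in I_t$, either $z^t_i>0$ or, by (a), $z_i^t=0\le z_i^{t+1}$. Hence $p\in R_t$ for small $\varepsilon$. By (b), $z^{t+1}\ne z^t$, so $p\ne z^t$. The choice of $z^t$ and concavity give

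$$\Psi(z^t)\ \succ\ \Psi(p)\ \succeq\ (1-\varepsilon)\Psi(z^t)+\varepsilon\Psi(z^{t+1}), \tag{5.1}$$

and therefore $\Psi(z^t)\succ\Psi(z^{t+1})$. Since $I_t$ determines $z^t$, the sets $I_t$ are all different. This is impossible, as $\{1,\dots,n\}$ has only finitely many subsets. So the algorithm stops, and Theorem 1 applies. ∎

**Remark 1 (other anti-cycling devices).** The proof in [8] allows any device that rules out an endless run of equal objective values. That form of the theorem also follows from (5.1).

Let the $z^t$ be arbitrary optimal solutions in an infinite run satisfying (a) and (b). Once $L$ is fixed, (5.1) holds with $F$ in place of $\Psi$ and with weak inequalities. So $F(z^t)$ does not increase. It is determined by $I_t$, so it takes finitely many values and is eventually constant. This is what the device excludes.

**Remark 2 (some device is necessary).** Take one block $x_1=(\xi_1,\xi_2)$ and a scalar $y$. Maximize

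$$F(y,\xi_1,\xi_2)=-\tfrac12(y-1)^2-\tfrac12(\xi_1+\xi_2-1)^2$$

subject to the coupling constraint $y=1$, the block constraint $\xi_1+\xi_2=1$, and non-negativity. The function $F$ is concave and differentiable, and $R$ is a segment. Since $F$ vanishes on $L$, every feasible point of every M is optimal.

With $\xi_1$ eliminated, step A may return $(1,-1,2)$. Step C then exchanges $\xi_1$ and $\xi_2$. Step A may next return $(1,2,-1)$, and step C restores the first partition. This can continue forever.

The constraint qualification of [8] nevertheless holds. At a dual feasible point $(\bar z,\bar u)$, it asks for a differentiable map $\theta$ such that $(\theta(u),u)$ is dual feasible for all $u$ near $\bar u$. Here the dual constraints, (2.10)–(2.11) of [8], are

$$u_0+y-1\ge0,\qquad u_1+\xi_1+\xi_2-1\ge0,$$

and the map $\theta(u)=\bar z-(u_0-\bar u_0,\ u_1-\bar u_1,\ 0)$ keeps both left sides constant.

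Thus the anti-cycling proviso in the proof in [8] must be read as part of its theorem, whereas the constraint qualification can be omitted. In this example the least-norm rule returns $(1,\tfrac12,\tfrac12)$ and stops in the first cycle.

## §6. Computational Aspects

A tie-breaking rule requires a secondary optimization over the optimal set of M, which Geoffrion's safeguard does not. In return, steps B and C can be carried out in every cycle.

The secondary problem need only be solved when the optimal value of M equals that of the preceding cycle. Indeed, by Remark 1 an infinite run would eventually have constant value. The rule would then be applied in every cycle, and the proof of Theorem 2 would give a contradiction.

As in [8], finiteness refers to the number of cycles, with each M solved exactly. The proof gives only an exponential bound on this number, namely $2^n$ when no constraint (3.3) is needed.

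## REFERENCES

[1] Benders, J. F.: Partitioning Procedures for Solving Mixed-Variables Programming Problems, Numerische Mathematik 4, 238–252 (1962).

[2] Bürger, M., Notarstefano, G., and Allgöwer, F.: A Polyhedral Approximation Framework for Convex and Robust Distributed Optimization, arXiv:1303.6092 (2013).

[3] Dantzig, G. B., Orden, A., and Wolfe, P.: The Generalized Simplex Method for Minimizing a Linear Form under Linear Inequality Restraints, Pacific Journal of Mathematics 5, 183–195 (1955).

[4] Dantzig, G. B., and Wolfe, P.: Decomposition Principle for Linear Programs, Operations Research 8, 101–111 (1960).

[5] Eppstein, D.: Quasiconvex Programming, arXiv:cs/0412046 (2004).

[6] Geoffrion, A. M.: Direct Reduction of Large Concave Programs, Working Paper No. 111, Western Management Science Institute, University of California, Los Angeles (1966).

[7] Geoffrion, A. M.: Elements of Large-Scale Mathematical Programming, Report R-481-PR, RAND Corporation (1969).

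[8] Grigoriadis, M. D., and Ritter, K.: A Decomposition Method for Structured Linear and Non-Linear Programs, Computer Sciences Technical Report #10, University of Wisconsin (1968).

[9] Lasdon, L. S.: Optimization Theory for Large Systems, New York, Macmillan (1970).

[10] Matoušek, J., Sharir, M., and Welzl, E.: A Subexponential Bound for Linear Programming, Algorithmica 16, 498–516 (1996).

[11] Rosen, J. B.: Primal Partition Programming for Block Diagonal Matrices, Numerische Mathematik 6, 250–260 (1964).
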